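# Negative Curvature and the Worst-Case Rate of the Proximal Point Method for Monotone Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point method for a monotone vector field $X$ on a Hadamard manifold with sectional curvature at most $-\kappa\le 0$. Suppose that a singularity lies within distance $D$ of the starting point and that the regularization parameters are at most $\tilde\lambda$. For $\kappa>0$, at most $\tilde\lambda(D+4/\sqrt\kappa)/\varepsilon+\tilde\lambda^2/(\kappa\varepsilon^2)$ iterations end at a point where $\|X\|\ge\varepsilon$, whereas the classical bound is $\tilde\lambda^2D^2/\varepsilon^2$. For constant parameters, we determine the worst-case residual over this class of problems after $N$ steps, up to a factor which tends to one as $N\to\infty$, uniformly in $\kappa\ge0$ and $D>0$.

## 1 Introduction

Nonpositive curvature is normally used in optimization to keep Euclidean inequalities valid. Strictly negative curvature is often an obstacle: for instance, it obstructs the acceleration of first-order methods [4]. We shall see that it helps the proximal point method, and we shall compute by how much.

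Let $X$ be a monotone vector field on a Hadamard manifold $H$, and consider the problem

$$\text{Find } p\in H \text{ such that } X(p)=0. \tag{1}$$

Da Cruz Neto, Ferreira, Lucambio Pérez and Németh [5] extended Rockafellar's algorithm [11] to (1). Given $p_0\in H$ and parameters $\lambda_k>0$, the *proximal sequence* is defined by

$$\lambda_k\exp^{-1}_{p_{k+1}}p_k=X(p_{k+1}). \tag{2}$$

Their main result [5, Theorem 2] says that it converges to a singularity, provided that one exists and $\{\lambda_k\}$ is bounded. Li, López and Martín-Márquez [9] treated point-to-set fields. Chaipunya and Kohsaka [3] proved $\Delta$-convergence in Hadamard spaces when $\sum\lambda_k^{-2}=\infty$, for fields with a singularity and everywhere defined resolvents.

Suppose that a singularity lies within distance $D$ of $p_0$ and that $\lambda_k\le\tilde\lambda$. An argument of Brézis and Lions [1], which carries over to Hadamard manifolds, gives

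$$\|X(p_N)\|\le\tilde\lambda D/\sqrt N. \tag{3}$$

In $\mathbb R^n$, $n\ge2$, with $\lambda_k\equiv\lambda$, Gu and Yang [6] showed that the worst value of $\|X(p_N)\|^2$ is exactly $\lambda^2D^2(1-1/N)^{N-1}/N$, attained by a rotation. Faster rates are known for modified algorithms [7]. For (2) itself, we know of no earlier rate for general monotone fields which profits from negative curvature.

Let the curvature of $H$ be at most $-\kappa\le0$. Define $R$ and $Y=Y_\kappa(D)$ by

$$R=\frac{\tanh(\sqrt\kappa D)}{\sqrt\kappa},\qquad Ye^{1-\kappa Y}=R^2,\quad 0<Y<R^2, \tag{4}$$

where $R=D$ if $\kappa=0$. Under the hypotheses of (3), Theorem 2 gives

$$\|X(p_N)\|\le\tilde\lambda\left(\frac{D+4R}{N}+\sqrt{\frac YN}\right). \tag{5}$$

For $\kappa=0$ we have $Y=D^2/e$, so the asymptotic constant of Gu and Yang is valid on every Hadamard manifold. For $\kappa>0$ we have $Y<1/\kappa$, so *the coefficient of $N^{-1/2}$ is bounded independently of the starting point*. As an illustration, take $\kappa=\tilde\lambda=1$ and $D=100$. A residual of $10^{-2}$ is guaranteed by (3) after $10^8$ iterations, and by (5) after $20\,400$.

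Theorem 3 shows that, for $\lambda_k\equiv\lambda$, the supremum of $\|X(p_N)\|^2$ over all these problems is

$$(1+o(1))\,\frac{\lambda^2Y}{N}\,G\!\left(\frac{\kappa D^2}{N}\right),\qquad G(x)=\frac{x}{1-e^{-x}},\quad G(0)=1, \tag{6}$$

as $N\to\infty$, uniformly in $\kappa$ and $D$.

The proof rests on a classical geometric fact, familiar from the study of the total squared curvature of curves [8]: in negative curvature, a long curve which makes little progress has to keep bending. Monotonicity turns each bend of the polygon $p_0p_1p_2\dots$ into a decrease of the residual. The idea of using a rotation as an extremal example is taken from [6].

## 2 Basic Concepts

Throughout, $H$ is a Hadamard manifold with sectional curvature at most $-\kappa$, where $\kappa\ge0$, and vector fields are smooth. Put $\operatorname{tn}r=\tanh(\sqrt\kappa r)/\sqrt\kappa$, with $\operatorname{tn}r=r$ if $\kappa=0$. Then $\operatorname{tn}'=1-\kappa\operatorname{tn}^2>0$.

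**Theorem 1.** *Let $z\in H$ and $r=d(\cdot,z)$. Then $r$ is convex and, away from $z$,*

$$\operatorname{Hess}r\,(u,u)\ge\frac{\|u\|^2-dr(u)^2}{\operatorname{tn}r}. \tag{7}$$

*If $\kappa=1$, and a geodesic triangle has sides $\ell_1,\ell_2,\ell_3$ and angle $\alpha$ opposite to $\ell_3$, then*

$$\cosh\ell_3\ge\cosh\ell_1\cosh\ell_2-\sinh\ell_1\sinh\ell_2\cos\alpha. \tag{8}$$

*Proof.* These are the standard Hessian and triangle comparison theorems; see [12] and [2, Chapter II.1]. □

Define $f(p)=\int_0^{r(p)}\operatorname{tn}t\,dt$. This function equals $\kappa^{-1}\ln\cosh(\sqrt\kappa r)$, or $r^2/2$ if $\kappa=0$, and is smooth. By (7),

$$\|\operatorname{grad}f\|=\operatorname{tn}r,\qquad \operatorname{Hess}f\,(u,u)\ge\|u\|^2-\kappa\,df(u)^2. \tag{9}$$

The function $y\mapsto ye^{1-\kappa y}$ increases as long as $\kappa y\le1$, and $\kappa R^2<1$. Hence (4) determines $Y$ uniquely. Moreover $Y\ge R^2/e$, and $\kappa Y\to1$ as $\sqrt\kappa D\to\infty$.

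## 3 Monotone Vector Fields

Following Németh [10], a field $X$ is *monotone* if $t\mapsto\langle X(\gamma(t)),\gamma'(t)\rangle$ is nondecreasing for every geodesic $\gamma$. For such a field, (2) has exactly one solution $p_{k+1}$ [5, Section 5.2].

**Example 3.1.** Gradients of smooth convex functions are monotone. So are Killing fields, for which the function above is constant. Sums of monotone fields are monotone.

Two normalizations will be used. If $\lambda_k\equiv\lambda$, replacing $X$ by $X/\lambda$ gives $\lambda=1$. If $\kappa>0$, multiplying the metric by $\kappa$ gives $\kappa=1$. This preserves monotonicity and (2), and multiplies $D$, $R$, $\sqrt Y$ and $\|X\|$ by $\sqrt\kappa$.

**Lemma 1.** *Let $p_0,\dots,p_N$ be proximal iterates of a monotone field $Z$, with $d(p_0,p_k)<D$ for all $k\le N$. There is a monotone field $X$ which has a singularity within distance $D$ of $p_0$, has the same first $N$ iterates, and agrees with $Z$ at them.*

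*Proof.* Take $D'\in(0,D)$ with $d(p_0,p_k)\le D'$ for $k\le N$. Choose a smooth convex function $\chi$, vanishing on $(-\infty,D']$, such that $\chi'(D)>\|Z\|$ on the sphere of radius $D$ about $p_0$. The field $X=Z+\operatorname{grad}\chi(d(\cdot,p_0))$ is smooth and monotone. It points strictly outwards on that sphere, so it vanishes somewhere inside, by Brouwer's theorem. It agrees with $Z$ at $p_0,\dots,p_N$, and uniqueness in (2) finishes the proof. □

## 4 Two Problems in Constant Curvature

The following problems will give the lower bounds. We describe them in dimension two. In each dimension $n\ge2$, the Killing fields below extend to Killing fields of the space of the same constant curvature, tangent to a totally geodesic plane. By uniqueness in (2), the proximal sequences are unchanged.

### 4.1 Rotations

**Problem 4.1.** In the plane of curvature $-\kappa$, with polar coordinates $(r,\varphi)$ about $z$, take $X=\omega\,\partial_\varphi$ and $d(p_0,z)=D$.

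Put $\rho_k=\operatorname{tn}^2d(p_k,z)$, so that $\|X(p_k)\|^2=\omega^2\rho_k/(1-\kappa\rho_k)$. The triangle $z\,p_{k+1}p_k$ has a right angle at $p_{k+1}$, and its side $p_kp_{k+1}$ has length $s=\|X(p_{k+1})\|/\lambda_k$. The Pythagorean theorem in curvature $-\kappa$ and the inequality $\operatorname{tn}s\le s$ give

$$\rho_k=\rho_{k+1}+(1-\kappa\rho_{k+1})\operatorname{tn}^2s\le\rho_{k+1}(1+\omega^2/\lambda_k^2).$$

Thus $\rho_N\ge R^2e^{-\omega^2\tau_N}$, where $\tau_N=\sum_{k<N}\lambda_k^{-2}$. The choice $\omega^2=(1-\kappa Y)/\tau_N$ yields $\rho_N\ge Y$, and therefore

$$\|X(p_N)\|^2\ge Y/\tau_N. \tag{10}$$

### 4.2 Translations

Parametrize the Minkowski model of the plane of curvature $-1$ by

$$(t,y)\mapsto(\cosh y\sinh t,\ \sinh y,\ \cosh y\cosh t).$$

The metric is $\cosh^2y\,dt^2+dy^2$.

**Problem 4.2.** Take the Killing field $Z=\beta\,\partial_t$ with $\beta>0$, the parameters $\lambda_k\equiv1$, and a starting point with $y_0\ge0$.

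Let $(t_k,y_k)$ be the coordinates of $p_k$. Put $s=\|Z(p_{k+1})\|=\beta\cosh y_{k+1}$ and $\sigma=t_k-t_{k+1}$. After a translation making $t_{k+1}=0$, equation (2) reads

$$(\cosh y_k\sinh\sigma,\ \sinh y_k,\ \cosh y_k\cosh\sigma)=(\sinh s,\ \cosh s\sinh y_{k+1},\ \cosh s\cosh y_{k+1}).$$

Dividing by the third coordinate and using the concavity of $\tanh$ on $[0,\infty)$, we get

$$0<\tanh\sigma=\frac{\tanh s}{\cosh y_{k+1}}\le\tanh\beta,\qquad \tanh y_{k+1}=\frac{\tanh y_k}{\cosh\sigma}\ge e^{-\beta^2/2}\tanh y_k.$$

In particular $0\le y_k\le y_0$ and $d(p_0,p_k)\le2y_0+k\beta$. If $2y_0+N\beta<D$, Lemma 1 provides a monotone field $X$, with a singularity within distance $D$ of $p_0$, for which

$$\|X(p_N)\|^2=\frac{\beta^2}{1-\tanh^2y_N}\ge\frac{\beta^2}{1-e^{-N\beta^2}\tanh^2y_0}. \tag{11}$$

## 5 The Proximal Point Algorithm

### 5.1 The Geometry of One Step

Let $X$ be monotone, with $X(z)=0$ and $d(p_0,z)\le D$, where $D>0$. Let $f$ be as in Section 2, and write

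$$a_k=\|X(p_k)\|,\qquad r_k=d(p_k,z),\qquad f_k=f(p_k),\qquad \rho_k=\operatorname{tn}^2r_k.$$

In this subsection we fix $N$ with $a_N>0$ and consider $0\le k<N$.

If $a_{k+1}>0$, let $\gamma_k:[0,s_k]\to H$ be the unit speed geodesic from $p_k$ to $p_{k+1}$. By (2), $s_k=a_{k+1}/\lambda_k$ and $X(p_{k+1})=-a_{k+1}\gamma_k'(s_k)$. Monotonicity gives $\langle-X(p_k),\gamma_k'(0)\rangle\ge a_{k+1}$. By backward induction, $a_0\ge\dots\ge a_N>0$.

Put $w_k=1/a_k$, and let $\delta_k$ be the angle between $-X(p_k)$ and $\gamma_k'(0)$. For $k\ge1$ this is the turning angle of the polygon at $p_k$. The inequality just obtained yields

$$w_{k+1}\cos\delta_k\ge w_k,\qquad w_{k+1}^2\sin^2\delta_k\le w_{k+1}^2-w_k^2. \tag{12}$$

Next, define

$$v_k=w_k\langle X(p_k),\operatorname{grad}f(p_k)\rangle,\qquad V_k(t)=-(f\circ\gamma_k)'(t).$$

Monotonicity along the geodesic from $z$ to $p_k$ gives $v_k\ge0$. Also $V_k(s_k)=v_{k+1}$. Finally, set

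$$h_k=w_{k+1}\int_0^{s_k}(1-\kappa V_k^2)\,dt,\qquad \eta_k=V_k(0)-v_{k+1},$$

$$M_k=\lambda_k\rho_k(w_{k+1}^2-w_k^2)+4R(w_{k+1}-w_k)+2(w_kv_k-w_{k+1}v_{k+1}).$$

**Lemma 2.** *The function $V_k$ is decreasing with values in $[0,R]$, $v_k\le R$, and $r_{k+1}<r_k$. Furthermore,*

$$1/\lambda_k\le h_k+w_{k+1}(r_k-r_{k+1}), \tag{13}$$

$$h_k\le2\lambda_kw_{k+1}^2(f_k-f_{k+1}), \tag{14}$$

$$0\le h_k\le w_{k+1}\eta_k\le M_k. \tag{15}$$

*Proof.* Write $V=V_k$ and $s=s_k=1/(\lambda_kw_{k+1})$. By (9),

$$-V'\ge1-\kappa V^2>0. \tag{16}$$

Since $V(s)\ge0$, the function $V$ is positive on $[0,s)$. Hence $f$ and $r$ decrease strictly along every side of the polygon. The polygon therefore stays within distance $D$ of $z$, where $\|\operatorname{grad}f\|\le R$. This proves the first assertions.

As $\sqrt\kappa\operatorname{tn}\le1$, we have

$$\kappa\int_0^sV^2\,dt\le\sqrt\kappa\,(f_k-f_{k+1})\le r_k-r_{k+1}.$$

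Multiplying by $w_{k+1}$ gives (13).

The function $1-\kappa V^2$ is nondecreasing, and its mean over $[0,s]$ is $\lambda_kh_k$. So (16) gives $V(t)\ge(s-t)\lambda_kh_k$. Integrating, $f_k-f_{k+1}\ge s^2\lambda_kh_k/2$, which is (14).

The first two inequalities in (15) follow by integrating (16). For the last one, split $-w_kX(p_k)$ and $-\operatorname{grad}f(p_k)$ into components along and orthogonal to $\gamma_k'(0)$. The Cauchy–Schwarz inequality gives

$$v_k\ge V(0)\cos\delta_k-\sqrt{\rho_k-V(0)^2}\,\sin\delta_k.$$

Since $\kappa\rho_k<1$, we have $\rho_k-V(0)^2\le\rho_k(1-\kappa V(0)^2)\le\rho_k\lambda_kh_k$. By (12),

$$2w_kV(0)-2w_{k+1}v_k\le2\sqrt{\lambda_k\rho_k(w_{k+1}^2-w_k^2)\,h_k}\le\lambda_k\rho_k(w_{k+1}^2-w_k^2)+h_k.$$

Insert this into the identity

$$2w_{k+1}\eta_k=\big[2w_kV(0)-2w_{k+1}v_k\big]+2(w_{k+1}-w_k)(V(0)+v_k)+2(w_kv_k-w_{k+1}v_{k+1}).$$

We obtain $2w_{k+1}\eta_k\le M_k+h_k\le M_k+w_{k+1}\eta_k$, as required. □

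Inequality (14) bounds $h_k$ by the progress towards $z$, and (15) bounds it by the decrease of the residual. We combine them with a weight depending on the distance to $z$. On $[0,R^2]$ define

$$\theta(\rho)=\frac{\ln(R^2/\rho)}{1-\kappa\rho},\quad\Theta(\rho)=\rho\,\theta(\rho)\quad\text{if }\rho\ge Y,\qquad\quad\theta(\rho)=1,\quad\Theta(\rho)=Y\quad\text{if }\rho\le Y.$$

Both functions are continuous, by (4). Put $\theta_k=\theta(\rho_k)$ and $\Theta_k=\Theta(\rho_k)$.

**Lemma 3.** *We have $0\le\theta\le1$ and $\rho\,\theta(\rho)\le\Theta(\rho)\le Y$. Moreover $\theta_k\le\theta_{k+1}$ and*

$$\Theta_{k+1}-\Theta_k\ge2(1-\theta_{k+1})(f_k-f_{k+1}). \tag{17}$$

*Proof.* On $(Y,R^2)$, the derivative $\theta'$ has the sign of

$$\kappa\rho\ln(R^2/\rho)-(1-\kappa\rho)\le\kappa R^2-1<0.$$

Thus $\theta$ is nonincreasing and takes values in $[0,1]$. Differentiation gives $(1-\kappa\rho)\Theta'=\theta-1\le0$ on both intervals, so $\Theta\le Y$. The inequality $\rho\theta\le\Theta$ is clear.

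Regarded as functions of $r$, the quantities $\rho=\operatorname{tn}^2r$ and $f$ satisfy $d\rho=2(1-\kappa\rho)\,df$. Hence $\Theta_{k+1}-\Theta_k=2\int_{f_{k+1}}^{f_k}(1-\theta)\,df$. On this interval $\theta\le\theta_{k+1}$, and (17) follows. □

**Lemma 4.** *For $0\le j\le N$, let*

$$\Phi_j=w_j^2\Theta_j,\qquad B_j=w_j\big[D-r_j+\theta_j(4R-2v_j)\big].$$

*Then $0\le\Phi_0\le\dots\le\Phi_N\le Yw_N^2$ and $0\le B_j\le(D+4R)w_N$. For $k<N$,*

$$1/\lambda_k\le\lambda_k(\Phi_{k+1}-\Phi_k)+B_{k+1}-B_k. \tag{18}$$

*Proof.* The bounds follow from Lemmas 2 and 3. By Lemma 3, (14) and (15),

$$\begin{aligned}\lambda_k(\Phi_{k+1}-\Phi_k)&=\lambda_k\Theta_k(w_{k+1}^2-w_k^2)+\lambda_kw_{k+1}^2(\Theta_{k+1}-\Theta_k)\\&\ge\theta_k\big[h_k-4R(w_{k+1}-w_k)-2(w_kv_k-w_{k+1}v_{k+1})\big]+(1-\theta_{k+1})h_k.\end{aligned}$$

Rearranging,

$$\begin{aligned}h_k\le{}&\lambda_k(\Phi_{k+1}-\Phi_k)+(\theta_{k+1}-\theta_k)(h_k+2w_{k+1}v_{k+1})+4R\theta_k(w_{k+1}-w_k)\\&+2\theta_kw_kv_k-2\theta_{k+1}w_{k+1}v_{k+1}.\end{aligned}$$

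By (15), $h_k+2w_{k+1}v_{k+1}\le w_{k+1}(V_k(0)+v_{k+1})\le4Rw_{k+1}$. Therefore

$$h_k\le\lambda_k(\Phi_{k+1}-\Phi_k)+\theta_{k+1}w_{k+1}(4R-2v_{k+1})-\theta_kw_k(4R-2v_k).$$

To conclude, use (13) and the inequality $w_{k+1}(r_k-r_{k+1})\le w_{k+1}(D-r_{k+1})-w_k(D-r_k)$. □

### 5.2 Rate of Convergence of the Proximal Sequence

**Theorem 2.** *Let $H$ be a Hadamard manifold with sectional curvature at most $-\kappa\le0$. Let $X$ be a monotone field with a singularity within distance $D>0$ of $p_0$, and let $R,Y$ be given by (4). For $N\ge1$ put $\varepsilon_N=\|X(p_N)\|$.*

1. *If $0<\lambda_k\le\tilde\lambda$ for all $k$, then*
$$\varepsilon_N^2\sum_{k<N}\frac1{\lambda_k}\le(D+4R)\,\varepsilon_N+\tilde\lambda Y. \tag{19}$$
*In particular, (5) holds and $\{p_k\}$ converges to a singularity. For $\varepsilon>0$, the number of indices $N\ge1$ with $\varepsilon_N\ge\varepsilon$ is at most*
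$$\frac{\tilde\lambda(D+4R)}{\varepsilon}+\frac{\tilde\lambda^2Y}{\varepsilon^2}.$$

2. *If $\{\lambda_k\}$ is any nonincreasing or nondecreasing positive sequence, and $\tau_N=\sum_{k<N}\lambda_k^{-2}$, then*
$$\varepsilon_N\le\sqrt{\frac{Y}{\tau_N}}+\frac{D+4R}{\tau_N\min_{k<N}\lambda_k}. \tag{20}$$

*Proof.* In proving the estimates we may assume $\varepsilon_N>0$. We use that $\varepsilon^2\le A\varepsilon+C$, with $A,C\ge0$, implies $\varepsilon\le A+\sqrt C$.

For item 1, replace $\lambda_k$ by $\tilde\lambda$ on the right of (18), which is allowed because $\Phi_{k+1}\ge\Phi_k$. Summing gives (19). Since $\sum_{k<N}1/\lambda_k\ge N/\tilde\lambda$, we get (5) and the count of indices.

Convergence now follows as in [5]. Either the sequence reaches a singularity and stays there, or its distance to every singularity decreases, by Lemma 2. In the second case it has a cluster point. This point is a singularity by (5), and hence is the limit.

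For item 2, put $c_k=1/\lambda_k$. Multiplying (18) by $c_k$ and summing by parts,

$$\tau_N\le Yw_N^2+c_{N-1}B_N+\sum_{k=1}^{N-1}(c_{k-1}-c_k)B_k.$$

If $\{c_k\}$ is nondecreasing, the last sum is nonpositive. If it is nonincreasing, the sum is at most $(c_0-c_{N-1})(D+4R)w_N$. In both cases $\tau_N\le Yw_N^2+(D+4R)w_N\max_{k<N}c_k$, and (20) follows. □

By (10), the first term of (20) cannot be improved. For fixed $\kappa$ and $D$, the bound (20) is thus asymptotically exact in the worst case whenever $\max_{k<N}\lambda_k^{-2}=o(\tau_N)$.

### 5.3 The Worst Case for Constant Parameters

The two terms of (5) are comparable when $N$ is of order $\kappa D^2$. To treat this range we also need monotonicity between distant iterates. It implies that the speed of approach to $z$ essentially cannot increase.

**Lemma 5.** *In the setting of Subsection 5.1, let $\kappa=1$ and $\lambda_k\equiv1$. For $1\le i<j\le N$ and $L>0$,*

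$$r_i-r_j\le L+(j-i)\big(r_{i-1}-r_i+2a_ie^{-L/2}\big).$$

*Proof.* Consider $l\in\{i+1,\dots,j\}$ with $\ell=d(p_i,p_l)>L$. Let $\gamma$ be the unit speed geodesic from $p_i$ to $p_l$. Let $u$ be the unit vector at $p_i$ pointing to $z$, which exists since $r_i>r_l$. By (8) and $r_l\le r_i$,

$$\langle u,\gamma'(0)\rangle\ge\coth r_i\,\frac{\cosh\ell-1}{\sinh\ell}\ge\tanh\frac\ell2,$$

and so $\|u-\gamma'(0)\|\le2e^{-L/2}$. Use in turn the convexity of $d(p_i,\cdot)$, the monotonicity of $X$, the last estimate, and the convexity of $r$:

$$\begin{aligned}d(p_i,p_l)-d(p_i,p_{l-1})&\le\langle-X(p_l),\gamma'(\ell)\rangle\le\langle-X(p_i),\gamma'(0)\rangle\\&\le\langle-X(p_i),u\rangle+2a_ie^{-L/2}\le r_{i-1}-r_i+2a_ie^{-L/2}.\end{aligned}$$

Let $m$ be the last index in $\{i,\dots,j\}$ with $d(p_i,p_m)\le L$. Sum over $l=m+1,\dots,j$, and use $r_i-r_j\le d(p_i,p_j)$. □

**Lemma 6.** *Let $\kappa=1$ and $\lambda_k\equiv1$. For each $N$ in an infinite set of positive integers, let a problem as in Theorem 2 be given, with $D=D_N$. The manifold, the field and the starting point may depend on $N$. If $D_N^2/N\to x\in(0,\infty)$, then*

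$$\limsup N\|X(p_N)\|^2\le G(x).$$

*Proof.* Pass to a subsequence along which $Na_N^2$ tends to the upper limit. This limit is finite by (5), and we may assume it is positive. For $t\in(0,1]$ and $k=\lceil tN\rceil$, put

$$Q_N(t)=w_k^2/N,\qquad b_N(t)=\sqrt N\,(r_{k-1}-r_k).$$

Let $g_N$ be piecewise linear with $g_N(k/N)=r_k/\sqrt N$, so that $g_N'=-b_N$ almost everywhere. By (5),

$$0\le b_N(t)\le\sqrt N\,a_{\lceil tN\rceil}\le C/t, \tag{21}$$

with $C$ independent of $N$ and $t$. The functions $Q_N$ are nondecreasing and uniformly bounded.

By the theorems of Helly and Arzelà–Ascoli, we may assume that $Q_N\to Q$ pointwise and $g_N\to g$ locally uniformly on $(0,1]$. The function $g$ is locally Lipschitz and nonincreasing, and $0\le g\le\sqrt x$. Put $b=-g'$. We have to show that $Q(1)\ge1/G(x)$.

*Step 1: $g$ is convex and $b_N\to b$ in $L^1[t,1]$ for every $t>0$.* Let $0<t<t'\le1$, $i=\lceil tN\rceil$ and $j=\lceil t'N\rceil$. Apply Lemma 5 with $L=\ln N$ and divide by $\sqrt N$. Since $a_i\to0$ by (21),

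$$g(t)-g(t')\le(t'-t)\liminf b_N(t). \tag{22}$$

Thus $\liminf b_N\ge b$ almost everywhere. On the other hand $\int_t^1b_N\to\int_t^1b$, so Fatou's lemma gives $\liminf b_N=b$ almost everywhere. By dominated convergence $\int_t^1(b-b_N)_+\to0$, and the $L^1$ convergence follows.

Now (22) shows that, for fixed $t'$, the locally Lipschitz function $t\mapsto(g(t')-g(t))/(t'-t)$ has a nonnegative derivative almost everywhere on $(0,t')$. Hence $g$ is convex, and we may take $b$ nonincreasing.

*Step 2: a differential inequality for $Q$.* The mean $\bar V_k$ of $V_k$ satisfies

$$0\le\bar V_k=w_{k+1}(f_k-f_{k+1})\le w_{k+1}(r_k-r_{k+1})\le1.$$

Since $0\le V_k\le\bar V_k+\eta_k$, the mean of $V_k^2$ is at most $\bar V_k^2+\eta_k$. That mean equals $1-h_k$. By (15),

$$1-w_{k+1}^2(r_k-r_{k+1})^2\le h_k+\eta_k\le(1+a_{k+1})M_k.$$

Sum over $i\le k<j$, using $M_k\ge0$, $a_{k+1}\le a_i$ and $\rho_k,R,v_i\le1$:

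$$\int_{i/N}^{j/N}(1-b_N^2Q_N)\le(1+a_i)\,\frac{w_j^2-w_i^2+4w_j}{N}.$$

Here $w_j=O(\sqrt N)$. By Step 1 and (21), the limit is

$$\int_t^{t'}(1-b^2Q)\le Q(t')-Q(t).$$

Therefore $Q'\ge1-b^2Q$ almost everywhere. Put $I(t)=\exp(-\int_t^1b^2)$. The function $IQ$ is nonnegative and nondecreasing, and $(IQ)'\ge I$ almost everywhere. Hence

$$Q(1)\ge\int_0^1I(t)\,dt. \tag{23}$$

*Step 3: constant speed is the worst case.* Let $m(t)=t^{-1}\int_0^tb$. Then $m\ge b$, $m'=(b-m)/t$ almost everywhere, and $m(1)^2\le x$. Put

$$P(t)=\int_0^te^{-m(t)^2\sigma}\,d\sigma.$$

The integrand is nonincreasing in $\sigma$, so $\int_0^t\sigma e^{-m^2\sigma}d\sigma\le tP/2$. Consequently, almost everywhere,

$$P'=e^{-m^2t}+\frac{2m(m-b)}{t}\int_0^t\sigma e^{-m^2\sigma}d\sigma\le1-m^2P+m(m-b)P\le1-b^2P.$$

Thus $(IP)'\le I$. The function $IP$ is locally Lipschitz on $(0,1]$ and tends to $0$ as $t\to0$. By (23),

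$$Q(1)\ge P(1)\ge\int_0^1e^{-x\sigma}d\sigma=\frac1{G(x)}.\qquad□$$

Let $E_N(\kappa,D)$ be the supremum of $\|X(p_N)\|/\lambda$ over all Hadamard manifolds with curvature at most $-\kappa$, all monotone fields $X$, all starting points within distance $D$ of a singularity, and all constant parameters $\lambda_k\equiv\lambda$.

**Theorem 3.** *For all $\kappa\ge0$, $D>0$ and $N\ge1$,*

$$\max\left\{\frac DN,\sqrt{\frac YN}\right\}\le E_N(\kappa,D)\le\frac{D+4R}{N}+\sqrt{\frac YN}. \tag{24}$$

*Moreover,*

$$\lim_{N\to\infty}\ \sup_{\kappa\ge0,\ D>0}\left|\frac{N\,E_N(\kappa,D)^2}{Y_\kappa(D)\,G(\kappa D^2/N)}-1\right|=0. \tag{25}$$

*Both statements remain true if $E_N$ is defined using only the Hadamard manifold of constant curvature $-\kappa$ and of a given dimension $n\ge2$.*

*Proof.* Take $\lambda=1$. The upper bound in (24) is (5), and the lower bound $\sqrt{Y/N}$ is (10). For the lower bound $D/N$ when $\kappa>0$, normalize to $\kappa=1$ and use (11) with $y_0=0$ and $\beta\uparrow D/N$. When $\kappa=0$, apply Lemma 1 to constant Euclidean fields of norm $\beta\uparrow D/N$.

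For (25), it suffices to show that the quotient tends to $1$ along any sequence of triples $(N,\kappa,D)$ with $N\to\infty$ and $x_N=\kappa D^2/N\to x\in[0,\infty]$.

Suppose that $x=0$. Since $Y\ge R^2/e$ and $D/R\le1+\sqrt\kappa D$, inequality (24) gives

$$1\le E_N\sqrt{N/Y}\le1+\sqrt e\,\frac{5+\sqrt\kappa D}{\sqrt N}\to1.$$

As $G(x_N)\to1$, this case is settled.

Suppose that $x>0$. We may normalize to $\kappa=1$. Then $D\to\infty$ and $Y\to1$. In (11) take $y_0=\sqrt D$ and $\beta=(D-3\sqrt D)/N$. Then $2y_0+N\beta<D$, $N\beta^2/x_N\to1$ and $\tanh y_0\to1$. It follows that

$$\liminf NE_N^2/G(x_N)\ge1.$$

If $x<\infty$, the opposite inequality for the upper limit follows from Lemma 6, applied to problems with $\|X(p_N)\|\ge(1-1/N)E_N$. If $x=\infty$, it follows from (24), since

$$NE_N^2\le\left(\frac{D+4}{\sqrt N}+1\right)^2\sim x_N\sim G(x_N).$$

All the lower bounds came from spaces of constant curvature, in any dimension $n\ge2$. This proves the last assertion. □

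## 6 Conclusion

Under the hypotheses of [5, Theorem 2], the proximal sequence satisfies the explicit estimate (5). For $\kappa>0$, the bound on the number of iterations grows linearly with the initial distance instead of quadratically. For constant parameters, (6) gives the asymptotic worst case. It is realized by a rotation when $\kappa D^2/N\to0$, and by a translation modified outside a ball when $\kappa D^2/N$ stays away from zero.

The sharpness statements concern the whole class of manifolds with the given curvature bound, and the spaces of constant curvature. A particular manifold may admit a better rate. We also do not know whether (20) holds for parameter sequences which are not monotone.
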